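# Distributed Recovery of Graph Signals with Spline Filters: Convergence at Subgraph Radius $\kappa^{1/(4n)}\log\kappa$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed least squared recovery algorithm (DLSRA) of Jiang, Tay, Sun and Ouyang restores a graph signal by solving small problems on overlapping subgraphs. Their theorem guarantees convergence once the subgraph radius is of order $\kappa\log\kappa$, where $\kappa$ is the condition number of the Hessian. The optimal decay estimate for general banded matrices lowers this to $\sqrt\kappa\log\kappa$. We show that the recovery problem needs a much smaller radius. Consider the spline filter of order $n$ on a graph with polynomial growth, a bounded ratio of edge weights, and every vertex within bounded distance of an uncorrupted one. Then a radius of order $\kappa^{1/(4n)}\log\kappa$ gives exponential convergence, for all values of the regularization parameters. For the second order filter used in the original experiments, this is $\kappa^{1/8}\log\kappa$. The order is optimal for every $n\ge2$: on cycles with all vertices observed, the threshold radius is asymptotic to $\frac{n-1}{4n\sin(\pi/(4n))}\kappa^{1/(4n)}\ln\kappa$. For $n\ge 2$ we also show that the hypothesis on the weights cannot be dropped from our estimate. The main tool is an explicit decay bound for the inverse Hessian, valid on every connected weighted graph and for every nonempty sampling set.**

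Keywords: Graph signal recovery, Distributed algorithm, Overlapping decomposition, Spline filter, Off-diagonal decay.

## I. Introduction

Measurements collected by a sensor network are often noisy and incomplete. They can be restored by penalizing variation over the graph and over time, which leads to a large sparse linear system at each time instant. In a large network, this system has to be solved through exchanges between nearby vertices.

Jiang, Tay, Sun and Ouyang [1] proposed the DLSRA for this task. Each uncorrupted vertex solves the problem on a ball of radius $2r$ and keeps the answer on the ball of radius $r$. The answers are averaged, and the step is repeated on the residual. The radius $r$ controls the storage, the arithmetic and the communication range of every agent. This paper studies how large it has to be.

### A. Notation

Bold letters stand for matrices and vectors, and $\|\cdot\|_p$ is the $\ell^p$ norm or the operator norm it induces. For symmetric matrices, $\mathbf X\succeq\mathbf Y$ means that $\mathbf X-\mathbf Y$ is positive semidefinite. For a set $F$ of vertices, $\mu(F)$ is its cardinality and $\mathbf B_F$ is the diagonal matrix of its indicator function. The nonempty set of uncorrupted vertices is $\mathcal M$.

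### B. Problem statement and related work

At each time instant, the signal recovered in [1] is the minimizer $\tilde{\mathbf x}$ of
$$\tfrac12\|\mathbf B_{\mathcal M}(\mathbf x-\mathbf b)\|_2^2+\alpha\|\mathbf H\mathbf x\|_2^2+\beta\|\mathbf x-\mathbf x_d\|_2^2 .\tag{I.1}$$
Here $\mathbf b$ is the measurement, $\mathbf x_d$ is the prediction from earlier instants, $\alpha>0$ and $\beta\ge0$. The value $\beta=0$ is used at the first instant. The filter is the spline filter $\mathbf H=(\mathbf L^{\rm rw}/2)^n$ of order $n\geq 1$, where $\mathbf L^{\rm rw}$ is the random-walk Laplacian. The Hessian is
$$\mathbf D=\mathbf B_{\mathcal M}+2\alpha\mathbf H^T\mathbf H+2\beta\mathbf I ,\tag{I.2}$$
and $\kappa$ denotes its condition number.

By [1, Theorem IV.2 and (IV.14)], each step of the DLSRA multiplies the norm of the error by at most a factor $\delta_r$, where
$$\delta_r\le \frac{D_1^2(2n+1)^d\kappa^2}{\kappa-1}\,(3r+2n+1)^d\Big(1-\frac1\kappa\Big)^{r/(2n)}\tag{I.3}$$
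and $d,D_1$ are the growth constants of the graph. The right side falls below one at a radius of order $\kappa\log\kappa$. The proof builds on [2].

The DLSRA is a weighted form of the restricted additive Schwarz method [3]. Shin, Zavala and Anitescu [4] analyzed such methods for general positive definite problems on graphs, and Emirov, Song and Sun [5] treated smooth strongly convex objectives. Their bounds also decay over a length of order $\kappa$. The theorem of Demko, Moss and Smith [6] gives the decay length $\sqrt\kappa$, which is best possible for general banded matrices. Inserted in Lemma IV.1 below, it gives the radius $\sqrt\kappa\log\kappa$. Any improvement in the power of $\kappa$ in this decay length has to use the structure of (I.2).

In other settings, a penalty of high order is known to act over a short length. Examples are the equivalent kernels of smoothing splines [7] and higher order elliptic operators on Euclidean space [8]. On graphs there are decay bounds for functions of a single sparse matrix or of the Laplacian [9], [10]. They apply to (I.2) when the graph is regular and $\mathcal M$ contains every vertex. In general, however, $\mathbf B_{\mathcal M}$ does not commute with $\mathbf H$, the filter $\mathbf H$ is not symmetric, and the smooth cutoff functions used in [8] are not available. Ward, Narcowich and Ward [11] proved exponential decay of interpolating splines on graphs in terms of the density of the data. Their estimate involves no regularization parameter.

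### C. Main contributions

1) We prove an explicit exponential decay bound for $\mathbf D^{-1}$ on an arbitrary connected weighted graph. The key step is a congruence by a resolvent of $\mathbf H$, which removes the ill-conditioning caused by large $\alpha$.

2) We deduce that the unmodified DLSRA converges exponentially, in $\ell^2$ and $\ell^\infty$, at a radius $O(\kappa^{1/(4n)}\log(2\kappa))$. The implied constant depends only on $n$, the growth constants, the ratio of the edge weights, and the largest distance from a vertex to $\mathcal M$.

3) For $n\ge2$ we find the asymptotics of the threshold radius on fully observed cycles, including the leading constant. The iteration actually diverges at radii of order $\kappa^{1/(4n)}\log\kappa$, so neither the power nor the logarithm can be improved. A second example shows that very unequal edge weights can force a longer decay length.

### D. Organization

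Section II fixes the setting and recalls the algorithm. Section III gives the decay of the inverse Hessian (Theorem III.1). Section IV contains the convergence theorem (Theorem IV.2 and Corollary IV.3), and Section V treats its sharpness (Theorem V.1 and Proposition V.2). Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

### A. Graphs

Let $\mathcal G=(V,E)$ be a connected undirected graph with $N\ge2$ vertices and no self-loops. Its edge weights lie in $[w_{\min},w_{\max}]\subset(0,\infty)$. Let $\mathbf W$ be the weighted adjacency matrix and $\boldsymbol\Delta$ the diagonal matrix of weighted degrees. The extreme degrees are $\Delta_{\min}$ and $\Delta_{\max}$, and we put
$$\omega=\Delta_{\max}/\Delta_{\min}.$$
The random-walk Laplacian is $\mathbf L^{\rm rw}=\mathbf I-\boldsymbol\Delta^{-1}\mathbf W$. The matrix
$$\mathbf S=\boldsymbol\Delta^{1/2}(\mathbf L^{\rm rw}/2)\boldsymbol\Delta^{-1/2}\tag{II.1}$$
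is symmetric and has spectrum in $[0,1]$.

We write $\rho$ for the hop distance and $B(k,t)$ for the closed ball of radius $t$ about $k$, and we set $N_t=\max_k\mu(B(k,t))$. The graph has *polynomial growth* with constants $D_1$ and $d\ge1$ if
$$N_t\le D_1(t+1)^d,\qquad t\ge0.\tag{II.2}$$
We fix an integer $h\ge1$ such that every vertex is within distance $h$ of $\mathcal M$.

### B. The recovery algorithm

The kernel of $\mathbf H$ consists of the constant signals, so $\mathbf D$ is positive definite. Thus $\tilde{\mathbf x}=\mathbf D^{-1}\tilde{\mathbf b}$ with $\tilde{\mathbf b}=\mathbf B_{\mathcal M}\mathbf b+2\beta\mathbf x_d$.

Let $r\ge h$ be an integer and write $\mathbf M_k^t=\mathbf B_{B(k,t)}$. With $\dagger$ denoting the pseudo-inverse, define
$$\mathbf J_k=(\mathbf M_k^{2r}\mathbf D\mathbf M_k^{2r})^\dagger,\qquad \mathbf J=\Big(\sum_{k\in\mathcal M}\mathbf M_k^r\Big)^{-1}\sum_{k\in\mathcal M}\mathbf M_k^r\mathbf J_k .\tag{II.3}$$
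The DLSRA [1, Algorithm IV.1] is the iteration
$$\mathbf x^{(0)}=\mathbf 0,\qquad \mathbf x^{(m)}=\mathbf x^{(m-1)}+\mathbf J(\tilde{\mathbf b}-\mathbf D\mathbf x^{(m-1)}).$$
Put $\mathbf E=\mathbf I-\mathbf J\mathbf D$ and $\delta_r=\|\mathbf E\|_2$. The error satisfies
$$\tilde{\mathbf x}-\mathbf x^{(m)}=\mathbf E^m\tilde{\mathbf x}.\tag{II.4}$$

## III. Localization of the Inverse Hessian

The Hessian can be ill-conditioned for several reasons, and they affect locality differently. We separate them by setting
$$c_0=\min\{2\alpha,1+2\beta\},\qquad \ell=\Big(\frac{2\alpha}{c_0}\Big)^{1/(4n)},\qquad \nu=\max\Big\{1,\frac{c_0}{\lambda_{\min}(\mathbf D)}\Big\}.\tag{III.1}$$
The *smoothing length* $\ell\ge1$ depends only on $\alpha$, $\beta$ and $n$. The *sampling constant* $\nu$ measures how weakly the samples and the temporal term determine the signal. The *localization length* is
$$\tau=20\,n\,\ell\sqrt{\omega\nu}.\tag{III.2}$$

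**Theorem III.1.** For all nonempty $F,F'\subseteq V$,
$$\|\mathbf B_F\mathbf D^{-1}\mathbf B_{F'}\|_2\le\frac{83\,\omega}{\lambda_{\min}(\mathbf D)}\,e^{-\rho(F,F')/\tau}.\tag{III.3}$$

No growth condition is needed in this theorem. The next result relates $\tau$ to $\kappa$, and bounds $\nu$ independently of $\alpha$ and $\beta$.

**Proposition III.2.** (i) We have $\nu\le\kappa$ and $\ell\le\sqrt2\,(\kappa/\nu)^{1/(4n)}$. Hence
$$\tau\le29\,n\sqrt\omega\;\kappa^{\frac1{4n}}\,\nu^{\frac12-\frac1{4n}}.\tag{III.4}$$

(ii) With $\Gamma=2hN_h\Delta_{\max}/w_{\min}$,
$$\nu\le\omega\big(16\Gamma+(4\Gamma)^{2n}\ell^{-4n}\big)\le\omega\big(16\Gamma+(4\Gamma)^{2n}\big).\tag{III.5}$$
If $\beta>0$, then also $\nu\le1+1/(2\beta)$.

For fixed $n$ and $\omega$, the length $\tau$ is therefore never of larger order than $\sqrt\kappa$. It is $O(\kappa^{1/(4n)})$ whenever $\nu$ is bounded.

## IV. Convergence of the Recovery Algorithm

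We first reduce the error of the patched local solutions to the decay of the global inverse. This reduction is needed because restriction to a ball destroys the polynomial structure of $\mathbf H$.

**Lemma IV.1.** For $r\ge h$ and $p\in\{2,\infty\}$,
$$\|\mathbf E\|_p\le\lambda_{\max}(\mathbf D)\,N_{2r+2n}^{1/2}\,\max_{k\in\mathcal M}\|\mathbf M_k^r\mathbf D^{-1}(\mathbf I-\mathbf M_k^{2r})\|_2 .\tag{IV.1}$$

Together with Theorem III.1, this gives the main result.

**Theorem IV.2.** Let $\mathcal G$ satisfy (II.2), and let $\alpha>0$, $\beta\ge0$, $r\ge h$ and $p\in\{2,\infty\}$. Then
$$\|\mathbf E\|_p\le83\,\omega\kappa\,D_1^{1/2}(2r+2n+1)^{d/2}\,e^{-(r+1)/\tau}.\tag{IV.2}$$
If in addition
$$r+1\ge4\tau\ln\big(83\,\omega\kappa\,D_1^{1/2}(4d\tau)^{d/2}\big),\tag{IV.3}$$
then the iterates of the DLSRA satisfy
$$\|\mathbf x^{(m)}-\tilde{\mathbf x}\|_p\le e^{-m(r+1)/(2\tau)}\|\tilde{\mathbf x}\|_p,\qquad m\ge0.\tag{IV.4}$$

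**Corollary IV.3.** Let $\mathcal G$ satisfy (II.2). There is a constant $C$, depending only on $n$, $d$, $D_1$, $h$ and $w_{\max}/w_{\min}$, with the following property. For all $\alpha>0$, $\beta\ge0$ and
$$r\ge C\kappa^{1/(4n)}\ln(2\kappa),$$
we have $\|\mathbf E\|_p\le\exp\big(-r/(C\kappa^{1/(4n)})\big)\le 1/(2\kappa)$ for $p\in\{2,\infty\}$. The same statement holds with $\ell$ in place of $\kappa^{1/(4n)}$.

**Remark IV.4.** One iteration moves information over at most $3r+2n$ hops. With the smallest radius allowed by Corollary IV.3, a relative error $\varepsilon$ is therefore reached after $O(\kappa^{1/(4n)}\ln(2\kappa/\varepsilon))$ successive one-hop exchanges. This count ignores message sizes and the one-time computation of the matrices $\mathbf J_k$.

**Remark IV.5.** Let $g(s)=s^ng_0(s)$, where $g_0$ is a real polynomial with no zero in $[0,1]$. Theorem III.1 and (IV.2) remain true for the filter $\mathbf H=g(\mathbf L^{\rm rw}/2)$. One takes $\tau=C_g\ell\sqrt{\omega\nu}$, with $C_g$ depending only on $g$, and replaces $2r+2n+1$ by $2r+2\deg g+1$. The changes to the proofs are given in the Appendix.

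## V. Sharpness of the Radius

### A. The threshold on cycles

Let $\mathcal G$ be the unweighted cycle with an even number $N>4r+4n$ of vertices, and let $\mathcal M=V$ and $\ell>1$. Then $\omega=\nu=1$ and $\kappa=1+\ell^{4n}$.

The matrix $\mathbf E$ commutes with rotations and reflections, so it is a symmetric circulant and $\delta_r$ is its spectral radius. By (II.4), the DLSRA converges for all data if $\delta_r<1$, and diverges for some data if $\delta_r>1$. Let $r_*(\kappa)$ be the least positive integer such that it converges for all data, all $r\ge r_*(\kappa)$ and all even $N>4r+4n$.

**Theorem V.1.** Let $n\ge2$. There are constants $c,C>0$ depending only on $n$, and a number
$$\gamma=\gamma(n,\ell)=\frac2\ell\sin\frac{\pi}{4n}+O(\ell^{-3}),$$
such that the following hold for $\ell\ge C$.

(i) For every $r\ge C\ell$, we have $\delta_r\le C\ell^{2n-1}r^{-1}e^{-\gamma r}$.

(ii) Every interval of length $C\ell$ in $[C\ell,\infty)$ contains an integer $r$ such that $\delta_r\ge c\,\ell^{2n-1}r^{-1}e^{-\gamma r}$ for all even $N>4r+4n$.

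Consequently, as $\kappa\to\infty$,
$$r_*(\kappa)=(1+o(1))\,\frac{n-1}{4n\sin(\pi/(4n))}\;\kappa^{1/(4n)}\ln\kappa .\tag{V.1}$$

Thus the order of the radius in Corollary IV.3 is optimal for each $n\ge2$. For $n=2$, the leading constant in (V.1) is about $0.327$.

### B. The role of the sampling constant

One might hope that the decay length is $O(\kappa^{1/(4n)})$ whatever the value of $\nu$. This is false.

Take the cycle on $\mathbb Z/N\mathbb Z$ with $4\mid N$. Give the edges $\{2k,2k+1\}$ weight $1$ and the other edges weight $\varepsilon$. Let $\mathcal M=\{i:i\equiv0,1 \pmod 4\}$, $2\alpha=1$ and $2\beta=\varepsilon^{2n}$. Then $\omega=\ell=1$, and we may take $h=1$.

**Proposition V.2.** Let $n\ge2$ and let $\varepsilon>0$ be sufficiently small. In this example, $\varepsilon^{-2n}/2\le\nu\le\varepsilon^{-2n}$ and $\nu\le\kappa\le3\nu$. There is $c>0$, depending only on $n$, such that for all sufficiently large $N$,
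$$\delta_r>\tfrac12\qquad\text{whenever }1\le r\le c\,\nu^{\frac12-\frac1{2n}}.$$

Since $\frac12-\frac1{2n}>\frac1{4n}$, the constant in Corollary IV.3 must depend on $w_{\max}/w_{\min}$. Moreover, Theorem IV.2 becomes false if the factor $\nu^{1/2}$ in (III.2) is replaced by $\nu^{a}$ with $a<\frac12-\frac1{2n}$.

## VI. Conclusions

For the spline filter of order $n$, the DLSRA converges at a radius $O(\kappa^{1/(4n)}\log(2\kappa))$, provided that the graph has polynomial growth, the weight ratio is bounded, and the distance to the uncorrupted vertices is bounded. For $n\ge2$ this order is exact in the worst case. We make no claim of optimality for $n=1$, and the numerical constants in Theorem IV.2 have not been optimized. For $n\ge2$, the best exponent of $\nu$ in the localization length lies between $\frac12-\frac1{2n}$ and $\frac12$, and its value remains open.

## VII. Appendix

Throughout, we use the normalization
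$$\mathbf A:=\mathbf D/c_0=\mathbf P+\mathbf Z^T\mathbf Z,\qquad \mathbf P=(\mathbf B_{\mathcal M}+2\beta\mathbf I)/c_0,\qquad \mathbf Z=\ell^{2n}\mathbf H.\tag{VII.1}$$
The matrix $\mathbf P$ is diagonal and $\mathbf P\succeq\mathbf B_{\mathcal M}$. Put $\lambda=\lambda_{\min}(\mathbf A)$, so that $\lambda\ge1/\nu$.

If $\ell>1$, then $c_0=1+2\beta$ and $\mathbf P\preceq\mathbf I$. Testing $\mathbf A$ on a constant signal then gives $\lambda\le1$, so $\lambda=1/\nu$ in this case.

### A. Proof of Theorem III.1

We conjugate by exponential weights, following Combes and Thomas [12]. The gain of a square root from the symmetric part of the conjugated operator is also a known idea; see [13]. Here both are applied after a congruence.

We need the theorem of Crouzeix and Palencia [14]. If the numerical range $\{\mathbf x^*\mathbf X\mathbf x:\|\mathbf x\|_2=1\}$ of a complex matrix $\mathbf X$ lies in a set $\mathcal E$, and $f$ is a rational function with no pole in $\mathcal E$, then
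$$\|f(\mathbf X)\|_2\le(1+\sqrt2)\sup_{\mathcal E}|f|.\tag{VII.2}$$

Let $\phi(i)=\rho(i,F')$ and $\boldsymbol\Phi=\operatorname{diag}(\phi)$. For a matrix $\mathbf Y$ and $z\in\mathbb C$, write
$$\mathbf Y_z=e^{z\boldsymbol\Phi}\mathbf Ye^{-z\boldsymbol\Phi}.$$
This operation respects products and inverses, fixes diagonal matrices, and satisfies $(\mathbf Y^T)_z=(\mathbf Y_{-z})^T$. Set
$$t_0=\frac{13}{20n\ell},\qquad \mathcal E=\{\cosh^2(\zeta/2):|\operatorname{Re}\zeta|\le t_0\}.$$
Since $\cosh^2(\zeta/2)=(1+\cosh\zeta)/2$, the set $\mathcal E$ is a filled ellipse with foci $0$ and $1$. In particular, it is convex.

*Step 1: for $|z|\le t_0$, the numerical range of $\mathbf S_z$ lies in $\mathcal E$.* Along an edge, $\phi$ changes by $0$ or $\pm1$. For a complex unit vector $\mathbf x$, the symmetry of $\mathbf S$ therefore gives
$$\mathbf x^*\mathbf S_z\mathbf x=b_0+b_1e^z+\overline{b_1}e^{-z},$$
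where $b_0\in\mathbb R$ and $b_1\in\mathbb C$ do not depend on $z$.

For imaginary $z$, the matrix $\mathbf S_z$ is unitarily similar to $\mathbf S$, so this number lies in $[0,1]$. Hence $2|b_1|\le\min\{b_0,1-b_0\}$. For general $z$, put $\zeta=z+\mathrm i\arg b_1$. Then
$$\mathbf x^*\mathbf S_z\mathbf x=(b_0-2|b_1|)\cdot1+4|b_1|\cosh^2(\zeta/2)+(1-b_0-2|b_1|)\cdot0 ,$$
which is a convex combination of points of $\mathcal E$.

*Step 2: bounds for the filter and its resolvent.* Let $s=\cosh^2(\zeta/2)\in\mathcal E$ and $v=\ell\cosh(\zeta/2)$. Then $y:=\ell^{2n}s^n=v^{2n}$. By convexity of $\sinh$ and concavity of $\sin$,
$$|\operatorname{Im}v|\le\ell\sinh(t_0/2)\le\frac{\sinh(13/40)}{n}<\frac{\sin(\pi/4)}{2n}\le\frac12\sin\frac{\pi}{4n}.$$
If $|\operatorname{Im}v|\le|v|\sin\frac\pi{4n}$, then $\operatorname{Re}y\ge0$. Otherwise $|v|\le\frac12$, and so $|y|\le\frac14$. In both cases
$$|1+y|^{-1}\le\tfrac43,\qquad |y|\,|1+y|^{-1}\le1 .$$
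Also $|s|^n\le\cosh^{2n}(t_0/2)\le e^{nt_0^2/4}\le\frac43$.

Put $\mathbf R=(\mathbf I+\mathbf Z)^{-1}$ and $C_1=(1+\sqrt2)\sqrt\omega$. By (II.1), we have $f(\mathbf L^{\rm rw}/2)_z=\boldsymbol\Delta^{-1/2}f(\mathbf S_z)\boldsymbol\Delta^{1/2}$. Step 1 and (VII.2) now give
$$\|\mathbf R_z\|_2\le\tfrac43C_1,\qquad\|\mathbf I-\mathbf R_z\|_2\le C_1,\qquad\|\mathbf H_z\|_2\le\tfrac43C_1\qquad(|z|\le t_0).\tag{VII.3}$$
At $z=0$, all three norms are at most $\sqrt\omega$, by the spectral theorem for $\mathbf S$.

*Step 3: the congruence.* We define a real symmetric matrix $\mathbf K$ such that
$$\mathbf K\succeq\tfrac\lambda4\mathbf I,\qquad\|\mathbf K_z-\mathbf K\|_2\le19\,\omega\quad(|z|\le t_0).\tag{VII.4}$$

Suppose first that $\ell>1$. Since $\mathbf Z\mathbf R=\mathbf I-\mathbf R$, we may set
$$\mathbf K=\mathbf R^T\mathbf A\mathbf R=\mathbf R^T\mathbf P\mathbf R+(\mathbf I-\mathbf R)^T(\mathbf I-\mathbf R).$$
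We have $\mathbf A\succeq\lambda\mathbf I$, $\mathbf A\succeq\mathbf Z^T\mathbf Z$ and $\lambda\le1$. Hence $\mathbf A\succeq\frac\lambda2(\mathbf I+\mathbf Z^T\mathbf Z)$, and for real $\mathbf x$,
$$\mathbf x^T\mathbf K\mathbf x\ge\tfrac\lambda2\big(\|\mathbf R\mathbf x\|_2^2+\|\mathbf x-\mathbf R\mathbf x\|_2^2\big)\ge\tfrac\lambda4\|\mathbf x\|_2^2 .$$
Since $\mathbf P_z=\mathbf P$ has norm at most one, (VII.3) gives $\|\mathbf K_z\|_2\le\frac{25}9C_1^2<17\omega$. Also $\|\mathbf K\|_2\le2\omega$. This proves (VII.4).

If $\ell=1$, set $\mathbf K=\mathbf A$. The diagonal term cancels in $\mathbf K_z-\mathbf K=(\mathbf H^T\mathbf H)_z-\mathbf H^T\mathbf H$. The norm of this difference is at most $\frac{16}9C_1^2+\omega<19\omega$, so (VII.4) holds again.

*Step 4: inversion.* The entire function
$$\mathbf G(z)=\tfrac12(\mathbf K_z+\mathbf K_{-z})-\mathbf K$$
is even and vanishes at $0$, so it has a double zero there. The Schwarz lemma and (VII.4) give $\|\mathbf G(z)\|_2\le19\omega|z|^2/t_0^2$ for $|z|\le t_0$.

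Take $t=1/\tau=t_0/(13\sqrt{\omega\nu})$. Then
$$\|\mathbf G(t)\|_2\le\frac{19}{169\,\nu}\le\frac\lambda8 .$$
The symmetric part of the real matrix $\mathbf K_t$ is $\mathbf K+\mathbf G(t)\succeq\frac\lambda8\mathbf I$. Hence $\|\mathbf K_t^{-1}\|_2\le8/\lambda$.

Now $\mathbf A^{-1}$ equals $\mathbf R\mathbf K^{-1}\mathbf R^T$ if $\ell>1$, and $\mathbf K^{-1}$ if $\ell=1$. In both cases,
$$\|(\mathbf D^{-1})_t\|_2\le\frac{16}9C_1^2\cdot\frac8{c_0\lambda}\le\frac{83\,\omega}{\lambda_{\min}(\mathbf D)}.$$
Finally,
$$\mathbf B_F\mathbf D^{-1}\mathbf B_{F'}=\mathbf B_Fe^{-t\boldsymbol\Phi}(\mathbf D^{-1})_t\,e^{t\boldsymbol\Phi}\mathbf B_{F'}.$$
Since $\phi=0$ on $F'$ and $\phi\ge\rho(F,F')$ on $F$, the estimate (III.3) follows. ∎

*The filters of Remark IV.5.* Changing the sign of $g$ does not change $\mathbf D$, so assume $g_0>0$ on $[0,1]$. Take $t_0=c_g/\ell$, with $c_g$ so small that $|\arg g_0|\le\pi/4$ on $\mathcal E$. In Step 2 we now have $y=v^{2n}g_0(s)$.

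If $|\operatorname{Im}v|\le|v|\sin\frac\pi{8n}$, then $\operatorname{Re}y\ge0$. Otherwise $|v|\le\sinh(c_g/2)/\sin\frac\pi{8n}$, which gives $|y|\le\frac14$ for small $c_g$. The first two bounds in (VII.3) are thus unchanged, and the third holds with a constant depending on $g$. This affects only the constant $19$ in (VII.4), and the change is absorbed in $C_g$.

### B. Proof of Proposition III.2

(i) A diagonal entry of $\mathbf D$ at a vertex of $\mathcal M$ is at least $1+2\beta\ge c_0$. Hence $\lambda_{\max}(\mathbf D)\ge c_0$ and $\nu\le\kappa$. This also gives the bound on $\ell$ when $\ell=1$.

Let $\ell>1$. The trace of $\mathbf S$ is $N/2$, so $\mathbf H$ has an eigenvalue at least $2^{-n}$. Therefore
$$\kappa/\nu=\lambda_{\max}(\mathbf A)\ge\ell^{4n}4^{-n},$$
which is the bound on $\ell$. Estimate (III.4) follows because $20\sqrt2<29$.

(ii) The bound for $\beta>0$ follows from $\mathbf D\succeq2\beta\mathbf I$. For (III.5) we use a Poincaré inequality on the unsampled vertices, as in Pesenson's sampling theory [15].

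Let $\mathbf y$ vanish on $\mathcal M$, and put $\mathbf x=\boldsymbol\Delta^{-1/2}\mathbf y$. Join each vertex to $\mathcal M$ by a shortest path. These paths have length at most $h$, and each edge lies on at most $N_h$ of them. The Cauchy–Schwarz inequality along each path gives
$$\|\mathbf y\|_2^2\le\Delta_{\max}hN_h\sum_{\{i,j\}\in E}(x_i-x_j)^2\le\Gamma\,\mathbf y^T\mathbf S\mathbf y .$$

For arbitrary $\mathbf y$, apply this to $\mathbf y-\mathbf B_{\mathcal M}\mathbf y$. Since $\Gamma\ge1$ and $\|\mathbf S\|_2\le1$, we obtain
$$\|\mathbf y\|_2\le2\Gamma^{1/2}\|\mathbf B_{\mathcal M}\mathbf y\|_2+\Gamma^{1/2}\|\mathbf S^{1/2}\mathbf y\|_2 .$$
The scalar inequality $4\Gamma s\le1+(4\Gamma s)^{2n}$ shows that the last term is at most $\frac12\|\mathbf y\|_2+\frac12(4\Gamma)^n\|\mathbf S^n\mathbf y\|_2$. Hence
$$\|\mathbf y\|_2\le4\Gamma^{1/2}\|\mathbf B_{\mathcal M}\mathbf y\|_2+(4\Gamma)^n\|\mathbf S^n\mathbf y\|_2 .$$
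Substitute $\mathbf y=\boldsymbol\Delta^{1/2}\mathbf x$, so that $\mathbf S^n\mathbf y=\boldsymbol\Delta^{1/2}\mathbf H\mathbf x$. Another use of the Cauchy–Schwarz inequality yields
$$\|\mathbf x\|_2^2\le\omega\big(16\Gamma+(4\Gamma)^{2n}\ell^{-4n}\big)\big(\|\mathbf B_{\mathcal M}\mathbf x\|_2^2+\|\mathbf Z\mathbf x\|_2^2\big).$$
The last factor is at most $\mathbf x^T\mathbf A\mathbf x$. This proves (III.5), whose right side is at least one. ∎

### C. Proof of Lemma IV.1

For a signal $\mathbf e$, definition (II.3) shows that $(\mathbf E\mathbf e)(i)$ is the average of $((\mathbf I-\mathbf J_k\mathbf D)\mathbf e)(i)$ over $k\in\mathcal M\cap B(i,r)$. Put
$$\mathbf e_k=(\mathbf M_k^{2r+2n}-\mathbf M_k^{2r})\mathbf e,\qquad\mathbf u_k=(\mathbf I-\mathbf J_k\mathbf D)\mathbf e_k .$$
The matrix $\mathbf I-\mathbf J_k\mathbf D$ annihilates signals supported in $B(k,2r)$. It fixes signals supported outside $B(k,2r+2n)$, because $\mathbf D$ couples only vertices at distance at most $2n$. Thus
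$$(\mathbf E\mathbf e)(i)=\frac1{\mu(\mathcal M\cap B(i,r))}\sum_{k\in\mathcal M\cap B(i,r)}u_k(i).\tag{VII.5}$$

In the inner product $\mathbf x^T\mathbf D\mathbf y$, the matrix $\mathbf J_k\mathbf D$ is the orthogonal projection onto the signals supported in $B(k,2r)$. Hence $\mathbf M_k^{2r}\mathbf D\mathbf u_k=\mathbf 0$, and
$$\|\mathbf D\mathbf u_k\|_2^2\le\lambda_{\max}(\mathbf D)\,\mathbf u_k^T\mathbf D\mathbf u_k\le\lambda_{\max}(\mathbf D)\,\mathbf e_k^T\mathbf D\mathbf e_k\le\lambda_{\max}(\mathbf D)^2\|\mathbf e_k\|_2^2 .$$
Let $\eta$ be $\lambda_{\max}(\mathbf D)$ times the maximum in (IV.1). Writing $\mathbf u_k=\mathbf D^{-1}(\mathbf I-\mathbf M_k^{2r})\mathbf D\mathbf u_k$, we get
$$\|\mathbf M_k^r\mathbf u_k\|_2\le\eta\|\mathbf e_k\|_2 .$$

By (VII.5) and convexity,
$$\|\mathbf E\mathbf e\|_2^2\le\sum_{k\in\mathcal M}\|\mathbf M_k^r\mathbf u_k\|_2^2\le\eta^2\sum_{k\in\mathcal M}\|\mathbf e_k\|_2^2\le\eta^2N_{2r+2n}\|\mathbf e\|_2^2 .$$
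Similarly,
$$\|\mathbf E\mathbf e\|_\infty\le\eta\max_k\|\mathbf e_k\|_2\le\eta N_{2r+2n}^{1/2}\|\mathbf e\|_\infty .$$
For the filters of Remark IV.5, the same proof applies with $\deg g$ in place of $n$. ∎

### D. Proof of Theorem IV.2 and Corollary IV.3

Every vertex outside $B(k,2r)$ is at distance at least $r+1$ from $B(k,r)$. So (IV.2) follows from Lemma IV.1, Theorem III.1 and (II.2).

Put $t=r+1$. Since $\tau\ge20n$ and $d\ge1$,
$$2r+2n+1\le2t+4d\tau\le4d\tau\,e^{t/(2d\tau)}.$$
Hence $\|\mathbf E\|_p\le C_2e^{-3t/(4\tau)}$, where $C_2$ is the argument of the logarithm in (IV.3). Under (IV.3) we have $C_2\le e^{t/(4\tau)}$, and therefore
$$\|\mathbf E\|_p\le e^{-(r+1)/(2\tau)}.\tag{VII.6}$$
Now (IV.4) follows from (II.4).

For the corollary, note that
$$\omega\le\Delta_{\max}/w_{\min}\le2^dD_1w_{\max}/w_{\min}.$$
Proposition III.2 then gives $\tau\le C'\ell\le\sqrt2\,C'\kappa^{1/(4n)}$, and so $\ln C_2\le C''\ln(2\kappa)$. Here $C'$ and $C''$ depend only on the listed quantities. For large $C$, either form of the hypothesis on $r$ implies $r\ge h$ and (IV.3), and (VII.6) gives the claim. ∎

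### E. Proof of Theorem V.1

All constants in this proof depend only on $n$, and $\ell$ is large. We identify vertices with integers modulo $N$.

*Step 1: characteristic roots.* The matrix $\mathbf A$ is a convolution with symbol
$$1+\ell^{4n}\Big(\frac{2-z-z^{-1}}4\Big)^{2n}.$$
At $z=e^{-\vartheta}$, the symbol equals $1+(\ell\sinh(\vartheta/2))^{4n}$. For $1\le j\le2n$, set
$$\zeta_j=-\mathrm i\,e^{\mathrm i\pi(2j-1)/(4n)},\qquad\vartheta_j=2\operatorname{arsinh}(\zeta_j/\ell)=\frac{2\zeta_j}\ell+O(\ell^{-3}),\qquad z_j=e^{-\vartheta_j}.$$
The numbers $z_j^{\pm1}$ are the $4n$ roots of the symbol. They are within $C/\ell$ of $1$, and at mutual distance at least $c/\ell$.

Put $\gamma=\operatorname{Re}\vartheta_1$. Since $\operatorname{Re}\zeta_j=\sin\frac{\pi(2j-1)}{4n}$ and $\operatorname{Im}\zeta_1=-\cos\frac\pi{4n}$, the number $\gamma$ has the stated expansion, and
$$z_{2n}=\overline{z_1},\qquad\frac c\ell\le|\operatorname{Im}\vartheta_1|\le\frac C\ell,\qquad\operatorname{Re}\vartheta_j\ge\gamma+\frac c\ell\quad(1<j<2n).\tag{VII.7}$$

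*Step 2: the local problem.* For a complex signal $\mathbf e$, let $\mathbf u=(\mathbf I-\mathbf J_0\mathbf D)\mathbf e$. Then $(\mathbf A\mathbf u)(t)=0$ for $|t|\le2r$, and $\mathbf u=\mathbf e$ outside $[-2r,2r]$. Solving this recurrence of order $4n$ gives
$$u(t)=\sum_{j=1}^{2n}\big(a_j^+z_j^{2r+1-t}+a_j^-z_j^{2r+1+t}\big),\qquad|t|\le2r+2n.\tag{VII.8}$$
The boundary conditions are
$$\sum_j\big(a_j^\pm z_j^{-l}+a_j^\mp z_j^{4r+2+l}\big)=e\big(\pm(2r+1+l)\big),\qquad0\le l<2n.$$

Introduce the Lagrange polynomials
$$q_i(x)=\prod_{k\ne i}\frac{x-z_k^{-1}}{z_i^{-1}-z_k^{-1}}=\sum_{l=0}^{2n-1}q_{il}x^l .$$
Multiplying the $l$th boundary condition by $q_{il}$ and summing over $l$ gives
$$a_i^\pm+\sum_jq_i(z_j)z_j^{4r+2}a_j^\mp=f_i^\pm,\qquad f_i^\pm:=\sum_lq_{il}\,e\big(\pm(2r+1+l)\big).$$
By Step 1, $|q_i(z_j)|\le C$ and $|z_j|\le e^{-\gamma}$. For $r\ge C\ell$, a Neumann series therefore yields
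$$a_i^\pm=f_i^\pm+O\Big(e^{-4\gamma r}\max_{j}\big(|f_j^+|+|f_j^-|\big)\Big).\tag{VII.9}$$

*Step 3: the upper bound.* Take $e(t)=e^{\mathrm i\xi t}$, where $\xi\in(2\pi/N)\mathbb Z$ and $|\xi|\le\pi$. By translation invariance, the corresponding eigenvalue of $\mathbf E$ is
$$\frac1{2r+1}\sum_{|t|\le r}e^{-\mathrm i\xi t}u(t).$$
Here $|f_i^\pm|=|q_i(e^{\pm\mathrm i\xi})|\le C(1+\ell|\xi|)^{2n-1}$. By (VII.9), the same bound holds for $|a_i^\pm|$. Moreover,
$$|1-z_je^{\pm\mathrm i\xi}|\ge\max\big\{1-|z_j|,\ |1-e^{\mathrm i\xi}|-|1-z_j|\big\}\ge c\,\frac{1+\ell|\xi|}\ell .$$
Insert (VII.8) and sum the geometric series. The eigenvalue has modulus at most
$$C\,\frac\ell r\,(1+\ell|\xi|)^{2n-2}e^{-\gamma r}\le C\ell^{2n-1}r^{-1}e^{-\gamma r}.$$
This proves (i).

*Step 4: the lower bound.* We compute the entry $\mathbf E(0,r+1)$ from (VII.5). Since $N>4r+4n$, the only center $k$ with $|k|\le r$ for which $r+1\in B(k,2r+2n)\setminus B(k,2r)$ is $k=-r$. Translating this center to the origin gives
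$$\mathbf E(0,r+1)=\frac{u(r)}{2r+1},$$
where $\mathbf u$ is the solution in Step 2 for the unit impulse $\mathbf e$ at $2r+1$.

For this impulse, $f_i^-=0$ and
$$f_i^+=q_i(0)=\prod_{k\ne i}(1-z_k/z_i)^{-1}.$$
By Step 1, $|q_i(0)|$ lies between $c\ell^{2n-1}$ and $C\ell^{2n-1}$, and $q_{2n}(0)=\overline{q_1(0)}$. From (VII.7)–(VII.9),
$$u(r)=2\operatorname{Re}\big(q_1(0)z_1^{r+1}\big)+O\big(\ell^{2n-1}e^{-\gamma r}e^{-cr/\ell}\big).$$

When $r$ increases by one, the argument of $q_1(0)z_1^{r+1}$ changes by $-\operatorname{Im}\vartheta_1$. By (VII.7), every interval of length $C\ell$ thus contains an integer $r$ for which the cosine of this argument has modulus at least $\frac12$. This choice does not depend on $N$. If also $r\ge C\ell$ with $C$ large, the first term dominates and $|u(r)|\ge c\,\ell^{2n-1}e^{-\gamma r}$. Since $\delta_r\ge|\mathbf E(0,r+1)|$, this proves (ii).

*Step 5: the threshold.* Fix $\epsilon\in(0,1)$ and let $\ell\to\infty$. By (i), $\delta_r\le C\ell^{-\epsilon}<1$ for all $r\ge(2n-2+\epsilon)\gamma^{-1}\ln\ell$. By (ii), there is an integer $r$ within $C\ell$ of $(2n-2-\epsilon)\gamma^{-1}\ln\ell$ with $\delta_r\ge c\,\ell^\epsilon/\ln\ell>1$. Hence
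$$r_*=(2n-2+o(1))\gamma^{-1}\ln\ell.$$
The expansion of $\gamma$ and the identity $\kappa=1+\ell^{4n}$ give (V.1). ∎

### F. Proof of Proposition V.2

Here $\mathbf D=\mathbf B_{\mathcal M}+\mathbf S^{2n}+\varepsilon^{2n}\mathbf I$. For fixed $r$ and large $N$, the matrices $\mathbf D$, $\mathbf J$ and $\mathbf E$ are periodizations of $4$-periodic banded matrices on $\mathbb Z$ that do not depend on $N$.

For such a matrix $\mathbf Y$, let $\widehat{\mathbf Y}(\theta)$ be its action on sequences with $x(i+4)=e^{2\mathrm i\theta}x(i)$, in the coordinates $x(0),\dots,x(3)$. Then $\delta_r$ is the maximum of $\|\widehat{\mathbf E}(\theta)\|_2$ over $\theta\in(4\pi/N)\mathbb Z$. As $N\to\infty$, it tends to $\sup_\theta\|\widehat{\mathbf E}(\theta)\|_2$.

*Step 1: the lowest eigenvalue of $\widehat{\mathbf D}(\theta)$.* Put $\psi(\theta)=\arg(1+\varepsilon e^{\mathrm i\theta})$. On sequences with $x(i+2)=e^{\mathrm i\theta}x(i)$, the eigenvectors and eigenvalues of $\mathbf S$ are
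$$(x(0),x(1))=(1,\pm e^{\mathrm i\psi(\theta)}),\qquad\frac12\Big(1\mp\frac{|1+\varepsilon e^{\mathrm i\theta}|}{1+\varepsilon}\Big).$$
The parameters $\theta$ and $\theta+\pi$ together give an orthogonal eigenbasis of $\widehat{\mathbf S}(\theta)$, in which each vector has norm $2$. Two of the eigenvalues are at most $\varepsilon$, and the other two are at least $\frac12$. Split a vector accordingly as $\mathbf x=\mathbf x_{\rm lo}+\mathbf x_{\rm hi}$.

At $\theta=0$, the vector $(0,0,1,1)^T$ lies in the low space and vanishes on $\mathcal M$. Hence $\lambda_{\min}(\widehat{\mathbf D}(0))\le2\varepsilon^{2n}$. On the other hand, $\varepsilon^{2n}\mathbf I\preceq\widehat{\mathbf D}(\theta)\preceq3\mathbf I$ for all $\theta$. This gives the stated bounds on $\nu$ and $\kappa$.

For general $\theta$, restrict the two low eigenvectors to the coordinates $0,1$. They form a $2\times2$ matrix of norm at most $2$, whose determinant has modulus
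$$|e^{\mathrm i\psi(\theta)}-e^{\mathrm i\psi(\theta+\pi)}|\ge|\sin\psi(\theta)-\sin\psi(\theta+\pi)|\ge\varepsilon|\sin\theta| .$$
Therefore $\|\mathbf B_{\mathcal M}\mathbf x_{\rm lo}\|_2\ge\frac14\varepsilon|\sin\theta|\,\|\mathbf x_{\rm lo}\|_2$.

Put $Q=\mathbf x^*\widehat{\mathbf D}(\theta)\mathbf x$. Then $\|\mathbf x_{\rm hi}\|_2\le2^nQ^{1/2}$, and so $\|\mathbf B_{\mathcal M}\mathbf x_{\rm lo}\|_2\le(1+2^n)Q^{1/2}$. Combining these estimates gives
$$\lambda_{\min}(\widehat{\mathbf D}(\theta))\ge c\,\varepsilon^2\sin^2\theta .$$
Since $n\ge2$ and $\varepsilon$ is small, we can choose $\theta_1=C\varepsilon^{n-1}\le\pi/2$ such that $\|\widehat{\mathbf D}(\theta_1)^{-1}\|_2\le\varepsilon^{-2n}/12$.

*Step 2: Bernstein's inequality.* Suppose that $\sup_\theta\|\widehat{\mathbf E}(\theta)\|_2\le\frac12$. From $\widehat{\mathbf J}=(\mathbf I-\widehat{\mathbf E})\widehat{\mathbf D}^{-1}$ and Step 1,
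$$\|\widehat{\mathbf J}(0)\|_2\ge\tfrac14\varepsilon^{-2n},\qquad\|\widehat{\mathbf J}(\theta_1)\|_2\le\tfrac18\varepsilon^{-2n},\qquad\sup_\theta\|\widehat{\mathbf J}(\theta)\|_2\le\tfrac32\varepsilon^{-2n}.$$
The matrix $\mathbf J$ couples only vertices at distance at most $3r$. So $\widehat{\mathbf J}$ is a trigonometric polynomial in $\theta$ of degree at most $2\lceil3r/4\rceil\le2r$.

Bernstein's inequality states that $\sup|f'|\le k\sup|f|$ for a trigonometric polynomial $f$ of degree $k$. Applying it to $\mathbf y^*\widehat{\mathbf J}(\theta)\mathbf x$ for unit vectors $\mathbf x,\mathbf y$ gives
$$\tfrac18\varepsilon^{-2n}\le\|\widehat{\mathbf J}(0)-\widehat{\mathbf J}(\theta_1)\|_2\le3r\theta_1\varepsilon^{-2n}.$$
Thus $r\ge1/(24\theta_1)$.

For each of the finitely many radii $r<1/(24\theta_1)$, we therefore have $\sup_\theta\|\widehat{\mathbf E}(\theta)\|_2>\frac12$, and hence $\delta_r>\frac12$ for large $N$. Since $\varepsilon^{1-n}\ge\nu^{\frac12-\frac1{2n}}$, the proposition follows. ∎
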